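# Relaxed Plug-and-Play ADMM with One Designed Denoiser Is Nearly Bayes Optimal for Every Blur Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Plug-and-play (PnP) deblurring uses a denoiser that is never told the blur kernel. We prove that this restriction need not cost accuracy. Consider any image prior on $[0,1]^n$, periodic blur, and Gaussian noise of level between $\sigma_0>0$ and $1$. We construct one denoiser for which relaxed PnP-ADMM, after eight iterations, reproduces the posterior mean to any prescribed mean-square accuracy on all pixels but one. This holds for all kernels simultaneously, including noninvertible ones. A second construction covers every pixel in polynomially many iterations. Each denoiser is the exact minimum mean squared error (MMSE) denoiser of a designed training distribution, which is arbitrarily close to the prior in Wasserstein distance on the pixels concerned. The hyperparameters do not depend on the kernel, and the iterations converge for every input. We also show that, in general, such denoisers cannot achieve this accuracy when the fixed point is unique. These are existence results: the training set is exponentially large, and the relaxation and denoising parameters are inverse polynomially small.**

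***Index Terms*—Plug-and-play (PnP), ADMM, relaxation, Bayes risk, MMSE denoiser, non-blind image deblurring.**

## I. Introduction

Non-blind deblurring estimates an image $x\in\mathbb R^n$ from

$$y=Hx+\sigma\xi,\qquad \xi\sim\mathcal N(0,I),\tag{1}$$

where the convolution $H$ and the noise level $\sigma$ are known. If $x$ has prior $P$, the best mean squared error is the Bayes risk, attained by $x^B=\mathbb E[x\mid y]$. Every estimator $\hat x$ satisfies

$$\mathbb E\|\hat x-x\|^2=\mathbb E\|x^B-x\|^2+\mathbb E\|\hat x-x^B\|^2.\tag{2}$$

We call the last term the excess risk.

PnP methods [14] alternate a linear step that knows $H$ with a denoiser that does not. Xing, Katkovnik and Egiazarian [17] relaxed the linear step and called the result R-PnP-ADMM. They report strong results across many kernels with eight iterations and with hyperparameters computed from the noise level alone. Their convergence theorem extends that of Ryu *et al.* [12] and gives a unique fixed point under a contraction condition. It leaves open how close such a scheme can come to the Bayes risk.

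Earlier theory gives partial answers. MMSE denoisers are proximal operators [4], and PnP with proximal denoisers converges to stationary points under step-size conditions [7], [10]. Recovery bounds for MMSE denoisers are given in [16]. The posterior mean solves a penalized least squares problem, but the penalty depends on $H$ and the noise [5]. For compactly supported priors other than point masses, a common penalty cannot reproduce it even at two noise levels [9]. Sampling methods [8], [15], [18] take another route: they inject noise, and the posterior mean is approximated by averaging samples.

We show that the deterministic algorithm of [17] suffices, provided the denoiser is trained on a suitable distribution. Our contributions, for priors on $[0,1]^n$ and noise levels in $[\sigma_0,1]$, are these:

1) One MMSE denoiser gives arbitrarily small excess risk on all pixels but one, for every kernel, after eight iterations. The number eight does not depend on the image size, the prior, the conditioning of the blur or the accuracy.

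2) With polynomially many iterations, the same holds on all pixels. The training distribution can be arbitrarily close to $P$ in Wasserstein distance.

3) For a two-point prior and two kernels, any such denoiser with a unique fixed point has excess risk bounded away from zero.

The denoisers depend on $P$ and have exponentially large descriptions. The results concern what the algorithm can achieve, not how to train it efficiently.

## II. Method

### A. R-PnP-ADMM as a single recursion

For a regularization parameter $\mu>0$, put

$$G=(H^TH+\mu I)^{-1}H^TH,\qquad b=(H^TH+\mu I)^{-1}H^Ty.$$

With relaxation parameter $\beta$ and denoiser $\mathcal D$, the updates of [17] are

$$x^k=(I-\beta G)(z^{k-1}-u^{k-1})+\beta b,\qquad z^k=\mathcal D(x^k+u^{k-1}),\qquad u^k=u^{k-1}+x^k-z^k.$$

We start from $z^0=y$, $u^0=0$ and use $z^k$ as the output. In terms of $s^k=z^k+u^k$, the algorithm is

$$s^{k+1}=z^k+\beta\big(b+G(s^k-2z^k)\big),\qquad z^{k+1}=\mathcal D(s^{k+1}).\tag{3}$$

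### B. The denoiser

Let $Q$ be a distribution on a finite set $\mathcal C\subset\mathbb R^n$ of *codewords*. Its MMSE denoiser at noise level $\tau$ is

$$\mathcal D(s)=\frac{\sum_{c}c\,Q(c)\,e^{-\|s-c\|^2/2\tau^2}}{\sum_{c}Q(c)\,e^{-\|s-c\|^2/2\tau^2}}.\tag{4}$$

This is the exact minimizer of the usual denoising loss on $Q$. It is the gradient of the convex analytic function

$$\Psi(s)=\tau^2\log\sum_c Q(c)\,e^{(\langle s,c\rangle-\|c\|^2/2)/\tau^2}.$$

We take $Q(c)\propto\pi(c)e^{-g(c)/\tau^2}$, with weights $\pi$ and a potential $g$ to be designed. The *cost* of $c$ at $s$ is $\frac12\|s-c\|^2+g(c)$. A codeword *wins with margin* $\gamma$ if all others cost at least $\gamma$ more. In that case (4) gives

$$\|\mathcal D(s)-c\|\le \operatorname{diam}(\mathcal C)\,\frac{\sum_{c'}\pi(c')}{\pi(c)}\,e^{-\gamma/\tau^2}.\tag{5}$$

This is the standard retrieval estimate for softmax associative memories; see [11].

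The design works as follows. The denoiser first outputs a point source. By (3), the data step answers with a combination of $b$ and the impulse response of $G$. Two such answers determine $(G,b)$, and the denoiser stores them in its own output. The remaining iterations convert this record into the posterior mean. The difficulty is that a single gradient of a convex function must perform every step.

Probing with a point source is borrowed from guide stars and pilot signals. Writing on two complementary subspaces in turn resembles coupling layers [3]. Abbe and Sandon [1] made a standard algorithm emulate an arbitrary one in a different setting, the training of neural networks.

### C. Hyperparameters

Except in Proposition III.3, we set $\mu=\sigma^2$ and keep $\beta$ and $\tau$ fixed. Then the posterior is proportional to

$$\exp\Big(\big\langle (I-G)^{-1}b,x\big\rangle-\tfrac12\big\langle x,((I-G)^{-1}-I)x\big\rangle\Big)P(dx).\tag{6}$$

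Hence $x^B=\Phi(G,b)$ for one function $\Phi$ that depends only on $P$.

## III. Analysis

### A. Main results

**Assumption 1.** *$P$ is a probability distribution on $[0,1]^n$, with $n\ge3$.*

**Assumption 2.** *$H$ is a periodic convolution with a nonnegative kernel of sum one, and $\sigma_0\le\sigma\le1$ for a given $\sigma_0>0$.*

Fix $\delta\in(0,1)$. We call a quantity *polynomial* if it is at most $(2n/\delta\sigma_0)^C$ for an absolute constant $C$, and *inverse polynomial* if its reciprocal is polynomial. Let $e$ be the unit impulse at the first pixel, and let $\|\cdot\|_\circ$ be the Euclidean norm of the other $n-1$ pixels.

**Theorem III.1** (Eight iterations). *Under Assumption 1, there are a finitely supported $Q$ and inverse polynomial $\beta\le\frac12$ and $\tau$ with the following properties. For every $(H,\sigma)$ in Assumption 2, R-PnP-ADMM with denoiser (4) and $\mu=\sigma^2$ converges for every $y$, and*

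$$\mathbb E\sup_{k\ge8}\|z^k-x^B\|_\circ^2\le\delta .$$

*The marginals of $Q$ and $P$ on these $n-1$ pixels have squared 2-Wasserstein distance at most $\delta$.*

The first pixel of $z^k$ is very bright. After clipping $z^8$ to $[0,1]^n$, its mean squared error per pixel exceeds the Bayes value by at most $(1+\delta)/n$, by (2) applied pixelwise.

**Theorem III.2** (All pixels). *Under Assumption 1, there are a finitely supported $Q$ with $W_2^2(Q,P)\le\delta$, inverse polynomial $\beta\le\frac12$ and $\tau$, and a polynomial $k_0$ with the following properties. For every $(H,\sigma)$ in Assumption 2, R-PnP-ADMM with denoiser (4) and $\mu=\sigma^2$ converges for every $y$, and*

$$\mathbb E\sup_{k\ge k_0}\|z^k-x^B\|^2\le\delta .$$

Both constructions have many fixed points. For Theorem III.2 this cannot be avoided. The next statement is a two-kernel analogue of Liu's obstruction [9].

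**Proposition III.3.** *Fix $\sigma$ and two invertible blurs as in Assumption 2 with $H_1^TH_1\ne H_2^TH_2$. There are a two-point prior and $\delta_0>0$ with the following property. Take any denoiser (4), and choose $\beta\in(0,1]$ and $\mu>0$ separately for the two blurs. If (3) has a unique fixed point for almost every $y$ under both blurs, then its output has excess risk at least $\delta_0$ for one of them.*

### B. Convergence analysis

The following is a special case of the Douglas–Rachford envelope argument of [13], used for PnP in [7].

**Lemma III.4.** *For a denoiser (4) and $0<\beta\le\frac12$, the iteration (3) converges from every starting point.*

*Proof.* Since $0\preceq G\prec I$, the matrix $F=I-2\beta G$ is positive definite. Put

$$E(s)=\tfrac12\langle s,F^{-1}(I-\beta G)s\rangle-\beta\langle F^{-1}b,s\rangle-\Psi(s).$$

For $k\ge1$, the increment $d^k=s^{k+1}-s^k$ equals $-F\nabla E(s^k)$. Also $\nabla^2E\preceq F^{-1}$. Therefore

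$$E(s^k)-E(s^{k+1})\ge\tfrac12\langle d^k,F^{-1}d^k\rangle\ge c\,\|\nabla E(s^k)\|\,\|d^k\|$$

for some $c>0$, and $E$ decreases strictly unless $d^k=0$. For analytic $E$, a sequence with these two properties converges or tends to infinity [2, Thm. 3.2]. Ours is bounded, because $\mathcal D$ is bounded and $\|\beta G\|\le\frac12$. ∎

### C. The eight layers

**Constants.** Choose a polynomial $R\ge2\sqrt n+2$ such that

$$\mathbb P(\|y\|>R-1)\le\alpha,\qquad\text{where } X=3000R,\quad \alpha=\frac{\delta}{32X^2}.$$

This is possible uniformly in $(H,\sigma)$, since $\mathbb E\|y\|^4=O(n^2)$. All codewords will have norm at most $X$.

Put $\delta_1=\sqrt\delta/6$ and $N=\lceil\sqrt n/\delta_1\rceil$. The grid $\mathcal M=\{0,\frac1N,\dots,1\}^n$ is $\delta_1$-dense in $[0,1]^n$.

When $\|y\|\le R$, we have $0\preceq G\preceq I/(1+\sigma_0^2)$ and $\|b\|\le R/2\sigma_0$. On this convex set $\Phi$ has a polynomial Lipschitz constant. Indeed, its derivative is the posterior covariance of $x$ with the derivative of the exponent in (6), and both are polynomially bounded.

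**Tracking.** Suppose $\|y\|\le R$ and $\beta\le\frac12$. Induction in (3) gives $\|s^k\|\le2X+\|b\|$, and so

$$\|s^{k+1}-z^k\|\le\beta Y,\qquad Y=4X+R/\sigma_0.\tag{7}$$

If $z^{k-1}$ and $z^k$ are within $\beta^2$ of codewords $c^-$ and $c$, then (3) and (7) give

$$s^{k+1}=c+\beta r,\qquad\|r-b-G(c^--2c)\|\le2\beta Y.\tag{8}$$

The next lemma makes the iteration advance by one stage at a time.

**Lemma III.5** (Clock). *Suppose some codewords carry integer indices $j(c)$ with $|g(c)+j(c)\ell^2|\le0.011\ell^2$. Let $s\in\mathbb R^n$ and $i\in\mathbb Z$ satisfy $\|c-s\|\ge0.97\,|j(c)-i|\,\ell$ for all of them. Then any codeword of index $i+1$ within $1.02\ell$ of $s$ costs at least $\ell^2/4$ less than all those of a different index.*

*Proof.* Add $i\ell^2$ to all costs and divide by $\ell^2$. The given codeword costs at most $\frac12(1.02)^2-1+0.011<-0.46$. A codeword of index $i+d$ costs at least $0.47d^2-d-0.011$, which exceeds $-0.14$ for every integer $d\ne1$. ∎

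Fix an origin $o$ with $\|o\|\le X/2$ and a scale $\lambda\in(0,1]$, and put $\ell=100R\lambda$. For $1\le j\le8$, *layer $j$* is given by a finite set $L_j$ in the ball of radius $R$ and a function $\varphi_j:L_j\to[-R^2,R^2]$. Its codewords have index $j$ and are

$$c=o+j\ell e+\lambda w,\qquad g(c)=-j\ell^2-\lambda\ell\langle e,w\rangle+\lambda^2\big(\varphi_j(w)-\tfrac12\|w\|^2\big),\qquad w\in L_j.\tag{9}$$

These values of $g$ satisfy the bound in Lemma III.5. At $s=o+(j-1)\ell e+\lambda v$, the cost within layer $j$ equals, up to a term independent of $w$,

$$\lambda^2\big(\varphi_j(w)-\langle v,w\rangle\big).\tag{10}$$

**Lemma III.6** (Reading and writing). *Let $Z$ be a finite $\zeta$-separated set in the ball of radius $R-1$, and let $T:\mathcal M\to Z$ be any map. Suppose $\zeta,\lambda\le1$ are inverse polynomial. There are inverse polynomial $\nu,\beta_0,\gamma_0$ such that, for each $\beta\le\beta_0$, there are layers with*

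$$L_1=L_2=\{0\},\qquad L_8=Z,\qquad \varphi_8(w)=\tfrac12\|w\|^2,$$

*with $\log|L_j|$ polynomial, and with the following property.*

*For every $(H,\sigma)$, with probability at least $1-2\alpha$, we have $\|y\|\le R-1$ and there are codewords $c_j$ in layers $j=1,\dots,8$ such that:*

*(a) for $3\le j\le8$, the codeword $c_j$ wins within its layer, with margin $\gamma_0\beta$, at every point $c_{j-1}+\beta r$ with $\|r-b-G(c_{j-2}-2c_{j-1})\|\le\nu/2$;*

*(b) $c_8=o+8\ell e+\lambda T(m)$ for some $m\in\mathcal M$ with $\|m-x^B\|\le2\delta_1$.*

*Proof.* Take $\varphi_1=\varphi_2=0$ and write $\beta'=\beta/\lambda$. We choose inverse polynomial constants in the order $\varepsilon,\nu,\eta,\eta',\kappa,\beta_0$. Margins below omit the factor $\lambda^2$ in (10).

*Step 1: two readings determine the posterior mean.* Put

$$\theta=b-G(o+3\ell e),\qquad\theta'=b-G(o+4\ell e).$$

Let $q_*$ and $q_*'$ be their roundings to $\varepsilon\mathbb Z^n$. When $\|y\|\le R$, both lie in a fixed set $\Gamma$, the intersection of $\varepsilon\mathbb Z^n$ with a cube of polynomial side.

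We have $Ge=(\theta-\theta')/\ell$. The operator norm of a convolution is at most the sum of the absolute values of its impulse response. So two triples $(H,\sigma,y)$ with the same $(q_*,q'_*)$ satisfy

$$\|G-\tilde G\|\le2n\varepsilon/\ell,\qquad\|b-\tilde b\|\le\varepsilon\sqrt n+2nX\varepsilon/\ell.$$

Choose $\varepsilon\le\sigma_0/(2\sqrt n)$ so small that their posterior means differ by at most $\delta_1$. We can then assign to each pair in $\Gamma^2$ a point $m\in\mathcal M$ within $2\delta_1$ of $x^B$ for every triple with $\|y\|\le R$ that produces the pair.

Given $x$, the vector $b$ is Gaussian. Its covariance is a convolution whose eigenvalue on constant images is $\sigma^2/(1+\sigma^2)^2\ge\sigma_0^2/4$. Each pixel of $b$ therefore has variance at least $\sigma_0^2/4n\ge\varepsilon^2$, and its density modulo $\varepsilon$ is at most $2/\varepsilon$.

Set $\nu=\alpha\varepsilon/16n$. Except with probability $\alpha$, all $2n$ entries of $\theta,\theta'$ are at least $2\nu$ from the rounding thresholds. We work on this event, intersected with $\{\|y\|\le R-1\}$.

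*Step 2: layers 3 and 4 store the readings.* Choose $\eta$ so that $\|\eta q\|\le\nu/4$ on $\Gamma$. Let

$$L_3=\{\eta q:q\in\Gamma\},\qquad\varphi_3=\tfrac12\beta'\eta\|q\|^2.$$

Here $v=\beta'r$ with $\|r-\theta\|\le\nu/2$, and (10) is $\frac12\beta'\eta\|q-r\|^2$ up to a constant. Thus $q_*$ wins with margin $\beta'\eta\varepsilon\nu$.

Choose $\eta'$ so that $\eta/\eta'$ is an integer and $\|\eta'q'\|\le\eta\varepsilon/8$ on $\Gamma$. Let

$$L_4=\{\eta q+\eta'q':q,q'\in\Gamma\},\qquad\varphi_4=\tfrac12\eta^2\|q\|^2+\eta\eta'\langle q,q'\rangle+\tfrac12\beta'\eta'\|q'\|^2.$$

Distinct pairs give distinct points. Now $v=\eta q_*+\beta'r$, with $\|r-\theta'\|\le\nu/2+2\lambda\|\eta q_*\|\le\nu$. Up to a constant, (10) is

$$\tfrac12\eta^2\|q-q_*\|^2+\eta\langle q-q_*,\,\eta'q'-\beta'r\rangle+\tfrac12\beta'\eta'\|q'-r\|^2.$$

For small $\beta_0$ we have $\|\beta'r\|\le\eta\varepsilon/8$. The first two terms then sum to at least $\eta^2\varepsilon^2/4$ whenever $q\ne q_*$. Decreasing $\beta_0$ further, $(q_*,q'_*)$ wins with margin $\beta'\eta'\varepsilon\nu$.

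Each $a\in L_4$ has $\|a\|\le1$ and encodes a pair in $\Gamma^2$. Write $t_a=T(m)$, where $m$ is the grid point assigned to that pair.

*Step 3: a subspace that separates the records.* Differences of points of $L_4$, divided by $\eta'\varepsilon$, are integer vectors. Their entries are smaller in absolute value than some polynomial integer $K\ge2$.

Split the pixels into $\lfloor n/2\rfloor$ groups of two or three. Let $U$ be spanned by the vectors $(1,K)$ or $(1,K,K^2)$ supported on these groups. Let $\Pi$ be the orthogonal projection onto $U$.

For integers $|d_i|<K$, the sum $d_1+Kd_2+K^2d_3$ vanishes only if all $d_i$ do. Hence the points $p_a=\Pi a$ are $\Delta$-separated, with $\Delta=\eta'\varepsilon/2K^2$.

Next choose $f_a\in U^\perp$ within $\zeta/8$ of $(I-\Pi)t_a$, so that these points are $\Delta'$-separated, where $\Delta'=\zeta/(16|L_4|^{2/n})$. They can be chosen one at a time. Indeed, $\dim U^\perp\ge n/2$, so $|L_4|$ balls of radius $\Delta'$ in $U^\perp$ have less volume than one ball of radius $\zeta/8$. Both $\Delta$ and $\Delta'$ are inverse polynomial.

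*Step 4: layers 5 to 8 write the answer.* Put $\kappa=\Delta'^2/8R$. Define three layers, each with one point for every $a\in L_4$:

| $j$ | point of $L_j$ | $\varphi_j$ |
|---|---|---|
| 5 | $p_a$ | $\frac12\lVert p_a\rVert^2$ |
| 6 | $\kappa p_a+f_a$ | $\frac12\kappa\lVert p_a\rVert^2$ |
| 7 | $f_a+\Pi t_a$ | $\frac12\lVert f_a\rVert^2$ |

Let $v$ be the point belonging to $a$ in the preceding layer. Up to constants, the costs (10) of a candidate $a'$ in layers 5, 6 and 7 are

$$\tfrac12\|p_{a'}-p_a\|^2,\qquad\tfrac12\kappa\|p_{a'}-p_a\|^2,\qquad\tfrac12\|f_{a'}-f_a\|^2-\kappa\langle p_a,t_{a'}\rangle .$$

So $a'=a$ wins with margins $\Delta^2/2$, $\kappa\Delta^2/2$ and $\Delta'^2/4$.

The point reached in layer 7 is within $\zeta/8$ of $t_a$. Layer 8 selects the nearest point of $Z$, so $t_a$ wins with margin $\zeta^2/4$.

In these four layers, the perturbation $\beta'r$ changes each cost by at most $\beta'R\|r\|$, and $\|r\|$ is polynomial. For small $\beta_0$, half of each margin remains and all $|\varphi_j|\le R^2$. This proves (a) and (b). ∎

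### D. Proof of Theorem III.1

Apply Lemma III.6 with $o=0$ and $\lambda=1$. Let $T$ set the first pixel to zero, and take $Z=T(\mathcal M)$ and $\zeta=1/N$. The codebook consists of the eight layers. Call the codewords of layer 8 *final*. They all have $g=-8\ell^2$, and all other values of $g$ are larger by at least $\ell^2/2$.

**Choice of $\pi,\beta,\tau$.** Draw $x\sim P$, round it to $\mathcal M$, and take the corresponding final codeword. On final codewords, let $\pi$ be the mixture of this law, with weight $1-\alpha$, and the uniform law, with weight $\alpha$. Put $\pi=1$ elsewhere.

Choose an inverse polynomial $\beta\le\min(\beta_0,\frac12)$ with $\beta^2\le\delta_1/2$ and $2\beta Y\le\nu/2$. Cost differences are $2X$-Lipschitz in $s$. We can therefore also require that moving $s$ by $2\beta Y$ loses at most half of each margin below that does not come from Lemma III.6(a). Those margins do not depend on $\beta$.

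All margins are now inverse polynomial, and $\log|\mathcal C|$ is polynomial. By (5), an inverse polynomial $\tau$ puts $\mathcal D(s)$ within $\beta^2$ of any codeword that wins with one of these margins. Decreasing $\tau$ if necessary, the nonfinal codewords have total $Q$-mass at most $\alpha$.

**The trajectory.** Work on the event of Lemma III.6. By (7), $\|s^1\|\le R$, so Lemma III.5 with $i=0$ selects $c_1$.

At a codeword of layer $i\le7$, Lemma III.5 selects layer $i+1$. Within that layer the winner is $c_{i+1}$, by (8) and Lemma III.6(a). Induction gives $\|z^k-c_k\|\le\beta^2$ for $k\le8$.

At $c_8$, the winner is $c_8$ itself, with margin $\zeta^2/2$. By (7), $\|z^k-c_8\|\le\beta^2$ for all $k\ge8$.

**The bounds.** On this event, $\|z^k-x^B\|_\circ\le3\delta_1$ for all $k\ge8$. Off it, the error is at most $2X$, since $z^k$ is a convex combination of codewords. Even with failure probability $4\alpha$, the expected supremum of the squared error is at most

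$$9\delta_1^2+4\alpha(2X)^2\le\delta.\tag{11}$$

The definition of $\pi$ couples $P$ and $Q$ within distance $2\delta_1$ on the last $n-1$ pixels, except with probability $2\alpha$. The squared Wasserstein distance is therefore at most $4\delta_1^2+2\alpha(2X)^2\le\delta$. Convergence follows from Lemma III.4. ∎

### E. Proof of Theorem III.2

We shrink the eight layers and place them outside the cube. Chains of codewords lead from $y$ to the layers, and from the layers to the answer.

**Exit segments.** Put $L=1000R$. Choose $o$ within distance $1$ of $-Le$, at inverse polynomial distance from every line through two points of $\mathcal M$. A volume comparison gives such a point, since there are at most $(N+1)^{2n}$ lines, each of codimension $n-1$.

Let $S$ be the union of the segments $[o,m]$, $m\in\mathcal M$, and let $\omega_m$ be their unit directions. Computing the area of the triangle $o,m,m'$ in two ways shows that $m'\ne m$ is at inverse polynomial distance from the line through $o$ and $m$. In particular, the $\omega_m$ are inverse polynomially separated. Also $\|\omega_m-e\|\le R/L$.

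Define $T(m)=800R(\omega_m-e)$ and $Z=T(\mathcal M)$. Then $\|T(m)\|\le0.8R\le R-1$. For any $\lambda$, the codewords of layer 8 are $o+8\ell\omega_m$.

**Entry segments.** Put $o'=o+2Le$. For each $m$, take a two-dimensional plane containing $o,o',m$. Let $\Sigma\supset S$ be the union of these planes. Conditioning on $x$ and bounding the Gaussian density normal to each plane gives

$$\mathbb P\big(\operatorname{dist}(y,\Sigma)<\rho\big)\le(N+1)^n(\rho/\sigma_0)^{n-2}.$$

Since $n\ge3$, this is at most $\alpha$ for an inverse polynomial $\rho\le\sigma_0^2/4R$.

Consider the unit vectors $(o'-v)/\|o'-v\|$ with $\|v\|\le R$ and $\operatorname{dist}(v,\Sigma)\ge\rho$. Let $\Omega$ be a maximal $(\rho/10L)$-separated subset of them. The entry segments are

$$\{o'-t\omega:0\le t\le L+2R\},\qquad\omega\in\Omega.$$

They stay at least $\rho/4$ from $S$. For $t\ge L/2$ this holds because distance from $\Sigma$ scales linearly along rays from $o'$. For $t<L/2$ it follows from the first coordinate.

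**Connecting curve.** Let $e'$ be the impulse at the second pixel. Join $o'$ to $o$ by three pieces in the plane through $o$ with directions $e,e'$:

- a semicircle of radius $L$ from $o'$ to $o'+2Le'$, leaving in direction $e$;
- the segment from $o'+2Le'$ to $o+2Le'$;
- a semicircle of radius $L$ from $o+2Le'$ to $o$, arriving in direction $e$.

**Codewords.** Choose an inverse polynomial $\rho_0\le\rho/4$ such that every grid point is at least $2\rho_0$ from the other exit segments. Choose an inverse polynomial $\ell\le\min(\rho_0^2/100L,\ \delta_1/2)$ such that the curve has length $J\ell$ for an integer $J$. Apply Lemma III.6 with $\lambda=\ell/100R$.

Add the following codewords, each with $g(c)=-j(c)\ell^2$:

- the points $o'-j\ell\omega$, $j\ge1$, on the entry segments, with index $-J-j$;
- the points of the curve at arclength spacing $\ell$, with indices $-J,\dots,0$;
- the points $o+j\ell\omega_m$ with $9\le j<J_m:=\lfloor\|m-o\|/\ell\rfloor$, with index $j$.

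The *final* codewords are now $\tilde m=o+J_m\ell\omega_m$. Give them the common value $g=-(A+\frac14)\ell^2$, where $A=\lceil2L/\ell\rceil$. This lies below all other values by at least $\ell^2$.

**Winners at codewords.** All codewords have $|g|\le12L\ell$. Hence, at a codeword $c$, every codeword at distance at least $\rho_0$ costs at least $\rho_0^2/4$ more than $c$ itself. Only closer codewords matter. In particular, entry and exit segments do not interact.

Two nonfinal codewords closer than $\rho_0$ satisfy $\|c-c'\|\ge0.97|j(c)-j(c')|\ell$. There are three cases.

- If both are on the entry segments, or both are among the layers and exit segments, compare their distances from $o'$ or $o$, respectively.
- If both are on the curve, compare chord and arc.
- Otherwise both are near the same end of the curve, on opposite sides of it. There the first coordinate advances by at least $0.99\ell$ per index.

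So Lemma III.5 applies, and among nonfinal codewords the next index is selected. On the curve it has one codeword. On the entry and exit segments, all codewords with that index have equal $g$. The one on the same segment is nearest, with inverse polynomial margin, because the directions are separated.

A final codeword can compete only on its own segment. At a nonfinal point of that segment, its cost lies in $(\frac12\mathbb Z+\frac14)\ell^2$, while the cost of the next point lies in $\frac12\mathbb Z\,\ell^2$. Whichever wins does so with inverse polynomial margin. At the last nonfinal point, and at $\tilde m$ itself, the winner is $\tilde m$, again with such a margin.

**The first step.** Suppose $\|y\|\le R-1$ and $\operatorname{dist}(y,\Sigma)\ge\rho$. Some entry codeword is within $\rho/4$ of $y$, while all codewords of other kinds are at least $\rho$ away. So the winner at $y$ is an entry codeword $c$ within $\rho/2$. It remains to bound its margin.

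For each entry codeword that arises in this way, let $V_c$ be the set of points within $\rho/2$ of $c$ at which $c$ has minimal cost. These sets are convex and have disjoint interiors. The predecessor $c^-$ of $c$ lies in $V_c$, and there $c$ wins with an inverse polynomial margin $\gamma_1$.

The margin is a minimum of affine functions of $s$, so it is concave. It is therefore at least $t\gamma_1$ on $(1-t)V_c+tc^-$, for $0<t<1$. This subset omits at most a fraction $nt$ of the volume of $V_c$.

On $V_c$, the log-density of $y$ has gradient at most $2R/\sigma_0^2$, so the density varies by a factor less than $2$. Taking $t=\alpha/2n$ shows that the first margin is inverse polynomial, except with probability $\alpha$.

**Conclusion.** Choose $\pi,\beta,\tau$ as in Section III-D, using the present final codewords and margins. Except with probability $4\alpha$, the same induction shows that $z^k$ follows the winners within $\beta^2$.

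The iteration traverses an entry segment, the curve, the eight layers and an exit segment. After at most $k_0=\lceil12L/\ell\rceil$ iterations it reaches $\tilde m$ and stays there, where $\|\tilde m-x^B\|\le2\delta_1+\ell$. The estimate (11) and the Wasserstein bound now hold in the full norm. Lemma III.4 gives convergence. ∎

### F. Proof of Proposition III.3

Choose a common eigenvector $x_0\in[-\frac12,\frac12]^n$ of the matrices $H_i^TH_i$, with eigenvalues $a_1\ne a_2$. Let $\bar x$ be the constant image $\frac12$, and let $P$ be uniform on $\bar x\pm x_0$. In terms of $v=H_i^{-1}y$,

$$x^B_i(v)=\bar x+x_0\tanh\big(a_i\langle v-\bar x,x_0\rangle/\sigma^2\big).$$

Fixed points of (3) solve $z=\mathcal D(z+W_i(v-z))$, where $W_i=\beta G(I-\beta G)^{-1}$. For $\beta\le1$, the condition number of $W_i$ is at most that of $H_i^TH_i$. Let $w_i>0$ be its eigenvalue on $x_0$.

The convex conjugate $\Psi^*$ has compact domain, so

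$$\tfrac12\|z-v\|_{W_i}^2+\Psi^*(z)-\tfrac12\|z\|^2$$

has a global minimizer. Its optimality condition is the fixed-point equation. A unique fixed point $\hat x_i(v)$ is therefore this minimizer.

Take any finite cycle of pairs $(i_l,v_l)$ at which uniqueness holds, and put $z_l=\hat x_{i_l}(v_l)$. Compare each minimizer with the next and sum. The penalties cancel, leaving

$$\sum_l\Big(\|z_{l+1}-v_l\|^2_{W_{i_l}}-\|z_l-v_l\|^2_{W_{i_l}}\Big)\ge0.\tag{12}$$

Suppose both excess risks tend to zero along a sequence of denoisers and hyperparameters. Rescale (12) so that $w_1+w_2=1$. Along a subsequence, the $W_i$ converge and $\hat x_i\to x_i^B$ almost everywhere. By continuity, (12) holds for the posterior means and all cycles.

The point $\bar x+tx_0$ equals $x_i^B(\bar x+V_i(t)x_0)$, where

$$V_i(t)=\frac{\sigma^2\operatorname{artanh}t}{a_i\|x_0\|^2}.$$

Traverse an interval of $t$ using $i=1$, return using $i=2$, and refine the partition. Doing this in both directions, for every interval, gives

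$$w_1(t-V_1(t))=w_2(t-V_2(t)),\qquad-1<t<1.$$

The functions $t$ and $\operatorname{artanh}t$ are linearly independent. Hence $w_1=w_2=\frac12$ and $a_1=a_2$, a contradiction. ∎

## IV. Evaluation

This section compares guarantees. No experiments are reported.

**Comparison with convergence results.** The theorems of [12] and [17] need a strongly convex data term, which excludes kernels with spectral zeros. Together with [7] and [10], they establish convergence without comparing the limit with $x^B$. Theorems III.1 and III.2 make that comparison uniformly over kernels. Proposition III.3 shows that, for denoisers (4) and $\beta\le1$, the contractive regime cannot in general deliver Theorem III.2.

**Comparison with variational and sampling results.** Unlike the penalty of [5], our denoiser is independent of $H$ and $\sigma$. The obstruction of [9] concerns global minimizers. Our iteration avoids it because its path selects among many fixed points. Unlike the samplers of [8], [15], [18], it uses no injected noise or averaging. Those samplers have the practical advantage of using denoisers trained on $P$ itself.

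**Other targets.** The proofs use $\Phi$ only as a polynomially Lipschitz function of $(G,b)$ with values in $[0,1]^n$. Any such estimator can replace it, including a very poor one. At these hyperparameters, closeness of the training distribution to the prior in $W_2$ therefore gives no guarantee of quality by itself.

**Limitations.**

- The codebook stores posterior means and has exponential size, so there is no conflict with hardness results such as [6].
- The parameters $\beta$ and $\tau$ are far smaller than those used in practice, and the denoisers do not have a small Lipschitz residual.
- Relaxation makes the data step uniformly weak while $\mu$ carries the noise level. We do not claim that it is necessary.
- We do not claim that eight iterations is minimal, or that the exceptional pixel is necessary for a bounded iteration count.

## V. Conclusion

For every prior on $[0,1]^n$, one designed MMSE denoiser brings R-PnP-ADMM arbitrarily close to the Bayes risk, for all periodic blurs and all noise levels in $[\sigma_0,1]$. Eight iterations suffice on all pixels but one, and polynomially many suffice on all pixels. Hiding the kernel from the denoiser thus has no unavoidable statistical cost, whereas requiring a unique fixed point can have one. It remains open whether compact denoisers with moderate hyperparameters can exploit the same mechanism.

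## References

[1] E. Abbe and C. Sandon. Polynomial-time universality and limitations of deep learning. *Communications on Pure and Applied Mathematics*, 76(11), 2023.

[2] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[3] L. Dinh, D. Krueger, and Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.

[4] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Transactions on Signal Processing*, 59(5):2405–2410, 2011.

[5] R. Gribonval and P. Machart. Reconciling "priors" & "priors" without prejudice? In *Advances in Neural Information Processing Systems*, pages 2193–2201, 2013.

[6] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. In *International Conference on Machine Learning*, 2024.

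[7] S. Hurault, A. Leclaire, and N. Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. In *International Conference on Machine Learning*, 2022.

[8] R. Laumont, V. De Bortoli, A. Almansa, J. Delon, A. Durmus, and M. Pereyra. Bayesian imaging using Plug & Play priors: When Langevin meets Tweedie. *SIAM Journal on Imaging Sciences*, 15(2):701–737, 2022.

[9] K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.

[10] C. Park, S. Shoushtari, W. Gan, and U. S. Kamilov. Convergence of nonconvex PnP-ADMM with MMSE denoisers. In *IEEE CAMSAP*, 2023.

[11] H. Ramsauer et al. Hopfield networks is all you need. In *International Conference on Learning Representations*, 2021.

[12] E. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, and W. Yin. Plug-and-play methods provably converge with properly trained denoisers. In *International Conference on Machine Learning*, pages 5546–5557, 2019.

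[13] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM Journal on Optimization*, 30(1):149–181, 2020.

[14] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg. Plug-and-play priors for model based reconstruction. In *IEEE GlobalSIP*, pages 945–948, 2013.

[15] W. Wang, J. Weare, and A. R. Dinner. Composing diffusion priors with explicit physical context via generative Gibbs sampling. arXiv:2605.10642, 2026.

[16] T. Wolf, J. Fadili, J. Guo, and R. Y. He. Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers. arXiv:2607.29525, 2026.

[17] W. Xing, V. Katkovnik, and K. Egiazarian. Relaxed plug-and-play ADMM image deblurring.

[18] X. Xu and Y. Chi. Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction. arXiv:2403.17042, 2024.
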